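\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newcommand{\pr}{\mathrm{pr}}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Worst-case coverage of bootstrap-calibrated\\ empirical likelihood for Fr\'echet means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bootstrap calibration of empirical likelihood (EL) has been proposed as a route to very accurate confidence regions for the Fr\'echet mean on an open book. We determine how much coverage it can lose, for nondegenerate distributions with bounded support and nominal level $1-\alpha>1/2$. On an open book, the coverage error at a half-sticky mean need not tend to zero, contrary to what has been stated. We find the exact worst-case limiting coverage along sequences of distributions; on a spider it is $77\%$ for a nominal $95\%$ region. In phylogenetic treespace, a fixed distribution can have limiting coverage exponentially small in the number of leaves. Our main result concerns a fixed distribution on any separable Hadamard space whose dimension at the mean, in a covering sense, is at most $p$. The limiting coverage is then at least $\pr(|Z|+|Z_1|\le z_\alpha)$, where $Z$ is standard normal in $\R^p$ and $z_\alpha$ is the upper $\alpha$-point of $Z_1$. This bound is attained, along a subsequence of sample sizes, in an example where Wilks' theorem holds with the usual $\chi^2_p$ limit. In that example no finite number of bootstrap iterations lifts the limiting coverage of a nominal $95\%$ region above $59\%$ along the subsequence.
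\end{abstract}

\section{Introduction}
\subsection{Background and motivation}

On a complete CAT(0) space, also called a Hadamard space, every distribution with a finite second moment has a unique Fr\'echet mean \citep{Sturm}. Inference for this mean is complicated by singularities of the space, to which the sample mean may stick. The simplest case is the open book, on which a mean is non-sticky, sticky or half-sticky \citep{Hotz}. Open books describe the codimension one strata of phylogenetic treespace \citep{BHV}.

\citet{BLYW} develop empirical likelihood (EL) for the Fr\'echet mean on an open book, and show that the EL statistic has a different limit in each of the three cases. They calibrate it by the bootstrap, which spares the user from deciding which case holds. Their Theorem 5.1 states that, under moment and smoothness conditions, the coverage error is $O(n^{-2})$ in the sticky and non-sticky cases. Their Remark 5.5 states that it is of size $n^{-1}$ in the half-sticky case. They present the open book as a step towards more general singular spaces. It is therefore natural to ask how much of this accuracy remains at and near half-sticky distributions, and how much remains on other spaces.

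The bootstrap is known to be inconsistent for many nondifferentiable functionals \citep{Dumbgen} and for parameters on a boundary \citep{Andrews}. \citet{DW} quantify its failure for likelihood ratio tests at singular points, and \citet{AG} compute asymptotic size along drifting sequences, a method that we use on the open book. Related difficulties for EL are treated by \citet{Canay} for moment inequalities and by \citet{Namkoong} for directionally differentiable functionals. For Fr\'echet means, \citet[Appendix E.2]{Miyazaki} gives an example on the 3-spider in which a cutoff that is exact at a half-sticky distribution is not uniformly valid. These works make some failure plausible. They do not give its size for the present procedure, and we know of no earlier coverage bound for it that holds across Hadamard spaces.

\subsection{Contributions}

All our results concern distributions with bounded support, under nondegeneracy conditions stated below.

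On the open book, Theorem \ref{thm:half} gives the limiting coverage at a half-sticky mean. The error is in general of order one, so Remark 5.5 of \citet{BLYW} does not hold. Theorem \ref{thm:size} gives the exact worst case when the distribution may vary with $n$. It is approached by non-sticky distributions, so their Theorem 5.1 cannot be made uniform, even with $o(1)$ in place of $O(n^{-2})$. In higher codimension the loss can be almost total: Theorem \ref{thm:tree} gives a fixed distribution on treespace whose limiting coverage is exponentially small in the number of leaves.

Our main result identifies the best guarantee that depends on dimension alone. Theorem \ref{thm:floor} shows that, for a fixed distribution on a Hadamard space of dimension at most $p$ at the mean,
\[
\liminf_{n\to\infty}\ \text{coverage}\ \ge\ \pr(|Z|+|Z_1|\le z_\alpha),\qquad Z\sim N(0,I_p).
\]
No stratification is assumed, and the sample mean need not have a limit law. The proof rests on the isoperimetric inequality on the sphere. Theorem \ref{thm:example} shows that equality can hold in every dimension. We also obtain the sharp bound for other resample sizes, and show that iterating the bootstrap does not repair the example.

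\section{Empirical likelihood and its calibration}

Let $x_1,\ldots,x_n$ be i.i.d.\ from a distribution $\mu$ on a separable Hadamard space $(M,d)$. Write $x_0$ for the Fr\'echet mean of $\mu$, $\mu_n$ for the empirical measure and $\bar x_n$ for its Fr\'echet mean. The \emph{cost} of probability weights $(p_i)$ is $-2\sum_i\log(np_i)$. The EL statistic
\[
W_n(x)=-2\log\mathcal R_n(x)
\]
is the least cost of weights for which $x$ is the Fr\'echet mean of $\sum_ip_i\delta_{x_i}$. On an open book this is the definition in (4.1) and (4.2) of \citet{BLYW}. Note that $W_n(\bar x_n)=0$. We abbreviate $W_n(x_0)$ to $W_n$.

Draw a resample of size $N$ from $\mu_n$, and let $W^*$ be its EL statistic at $\bar x_n$. Unless we say otherwise, $N=n$. With $\pr^*$ denoting probability given the sample, set
\[
\hat c=\inf\{c:\pr^*(W^*\le c)\ge1-\alpha\},\qquad \mathcal C^b_{1-\alpha}=\{x:W_n(x)\le\hat c\}.
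\]
This is the region (5.2) of \citet{BLYW}, without Monte Carlo error. Its coverage is
\[
P_n(\mu)=\pr(W_n\le\hat c).
\]

Throughout, $0<\alpha<1/2$ and $z=z_\alpha=\Phi^{-1}(1-\alpha)$. The $\chi^2_q$ distribution function is $G_q$, and $c_q=G_q^{-1}(1-\alpha)$, with $c_0=0$. Terms $o_p(1)$ refer to the joint law of sample and resample. By Markov's inequality they are also negligible conditionally on the sample.

We need the standard quadratic approximation to Euclidean EL, in the following form. Write $|u|_\Sigma^2=u^\top\Sigma^{-1}u$, and $d_\Sigma$ for the associated distance.

\begin{lemma}[Euclidean EL]\label{lem:euclid}
Let $Y_1,\ldots,Y_n$ be i.i.d.\ in a fixed ball of $\R^d$. Their law may depend on $n$; let it have mean $m_n$ and covariance tending to a nonsingular $\Sigma$. Put $\xi_n=\sqrt n(\bar Y-m_n)$.
\begin{enumerate}
\item[(i)] Uniformly over $u$ in a bounded set, the cheapest weights with $\sqrt n(\sum p_iY_i-m_n)=u$ have cost $|\xi_n-u|_\Sigma^2+o_p(1)$ and satisfy $\max_i|np_i-1|=o_p(1)$.
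\item[(ii)] If $C_n$ are closed sets containing $0$, the least cost subject to $\sqrt n(\sum p_iY_i-m_n)\in C_n$ is $d_\Sigma^2(\xi_n,C_n)+o_p(1)$.
\end{enumerate}
\end{lemma}

\section{The open book}
\subsection{Background}

The open book of dimension $p$ consists of $\ell\ge3$ pages $[0,\infty)\times\R^{p-1}$ glued along the spine $\{0\}\times\R^{p-1}$. For $p=1$ it is the $\ell$-spider. The folding map $F_k:M\to\R^p$ is the identity on page $k$, and changes the sign of the first, or normal, coordinate on the other pages. Let $\theta_k$ be the mean of the normal coordinate of $F_k(x_1)$. The Fr\'echet mean is non-sticky, half-sticky or sticky according as $\max_k\theta_k$ is positive, zero or negative. We label the pages so that $\theta_1$ is the largest.

Let $\mathcal P_\delta$ be the class of distributions supported within distance $1/\delta$ of the origin such that, for every $k$, the covariance of $F_k(x_1)$ is at least $\delta I$ and the integral over page $k$ of the distance to the spine is at least $\delta$.

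Let $R$ be the multiple correlation of the normal coordinate of $F_1(x_1)$ with its other coordinates, and put $b=R/\sqrt{1-R^2}$. Let $\zeta\sim N(0,1)$ and $V\sim N(0,I_{p-1})$ be independent. Define
\begin{equation}\label{eq:c}
c(t)=\begin{cases}c_p,&t>0,\\ \text{the $(1-\alpha)$-quantile of }|V|^2+(\zeta+t)_+^2,&t\le0.\end{cases}
\end{equation}
This function is nondecreasing, is continuous except at $0$, and tends to $c_{p-1}$ at $-\infty$.

\subsection{Half-sticky means}

\begin{theorem}[Coverage at a half-sticky mean]\label{thm:half}
Let $\mu\in\mathcal P_\delta$ be half-sticky.
\begin{enumerate}
\item[(i)] If $p=1$, then $P_n(\mu)\to1-\alpha/2$.
\item[(ii)] If $p\ge2$, then $P_n(\mu)\to\pi(b):=\pr\{|V|^2+\zeta_+^2\le c(\zeta+bV_1)\}$. Every $b\ge0$ occurs for some $\mu$ and $\delta$, and $\pi(0)>1-\alpha$.
\item[(iii)] If $p\ge2$ and $c_{p-1}\ge p$, then
\[
\inf_{b\ge0}\pi(b)=\lim_{b\to\infty}\pi(b)=\tfrac14\{2(1-\alpha)+G_{p-1}(c_p)+G_p(c_{p-1})\}<1-\alpha .
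\]
\end{enumerate}
\end{theorem}

\begin{remark}
The condition $c_{p-1}\ge p$ asks that $\alpha$ is not large; for $p=2$ it holds when $\alpha\le0.15$. Undercoverage arises because the sample mean is found by projecting in the metric of $M$, whereas EL projects in the metric of the covariance. When $b$ is large, the stratum containing $\bar x_n$ says almost nothing about the degrees of freedom of $W_n$.
\end{remark}

\subsection{Uniform coverage}

\begin{theorem}[Worst case on the open book]\label{thm:size}
On an open book of dimension $p$,
\[
\lim_{\delta\downarrow0}\ \liminf_{n\to\infty}\ \inf_{\mu\in\mathcal P_\delta}P_n(\mu)=
\begin{cases}\Phi(z/2)-\alpha/2,&p=1,\\[2pt] \frac12\{1-\alpha+G_p(c_{p-1})\},&p\ge2.\end{cases}
\]
The value is unchanged if the infimum is restricted to non-sticky distributions.
\end{theorem}

\begin{remark}
The extremal sequences have their mean inside a page, at distance $o(n^{-1/2})$ from the spine. Along them $W_n$ converges to $\chi^2_p$, so the whole loss is caused by the calibration.
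\end{remark}

\section{Beyond the open book}
\subsection{Phylogenetic treespace}

\begin{theorem}[Coverage in treespace]\label{thm:tree}
There is a constant $\gamma>0$ with the following property. For each $r\ge1$, the space of rooted trees with $6r$ leaves carries a distribution $\mu$, supported on binary trees whose interior edges all have length one, such that
\[
\limsup_{n\to\infty}P_n(\mu)\le(1+\alpha^{-1})e^{-\gamma r}.
\]
\end{theorem}

\subsection{A lower bound on Hadamard spaces}

Theorem \ref{thm:tree} shows that a general guarantee must depend on the dimension. For distinct $x,x'\in M$ let
\[
g_{xx'}(y)=d(x,y)\cos\angle_x(x',y),
\]
the component of $y$ in the direction from $x$ to $x'$. Write $\|\cdot\|$ for the norm of $L^2(\mu)$. Consider the following conditions.
\begin{enumerate}
\item[(H1)] For some $C$ and all $\varepsilon\in(0,1)$, the space of directions at $x_0$ is covered by at most $C\varepsilon^{1-p}$ balls of radius $\varepsilon$.
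\item[(H2)] For some $\delta>0$, $\|g_{xx'}\|\ge\delta$ whenever $d(x,x_0)\le\delta$ and $x'\ne x$.
\end{enumerate}
Condition (H1) holds on manifolds and locally finite polyhedral complexes of dimension at most $p$. Condition (H2) replaces nonsingularity of the covariance, to which it reduces in $\R^p$.

We now allow any resample size $N=N_n$ satisfying
\begin{equation}\label{eq:N}
N_n\to\infty,\qquad \sqrt{N_n/n}\to\rho\in[0,\infty).
\end{equation}
The ordinary bootstrap has $\rho=1$. The usual remedy for its inconsistency, taking $N=o(n)$, has $\rho=0$. With $Z\sim N(0,I_p)$, define
\[
\kappa_p(\rho)=\pr(|Z|+\rho|Z_1|\le z).
\]

\begin{theorem}[Lower bound]\label{thm:floor}
Let $\mu$ be a distribution with bounded support on a separable Hadamard space. Under (H1), (H2) and \eqref{eq:N},
\[
\liminf_{n\to\infty}P_n(\mu)\ge\kappa_p(\rho).
\]
\end{theorem}

\begin{remark}
The idea of the proof is as follows. The distributions with a given Fr\'echet mean form a convex cell. If $\mu_n$ lies at depth $D/\sqrt n$ in its own cell, resamples tend to stay in that cell, and $\sqrt{\hat c}$ can fall to $z-\rho D$ but no further. Isoperimetry shows that the depth is stochastically largest when the cells other than that of $x_0$ look like two half-spaces, in which case $D=|Z_1|$.
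\end{remark}

\subsection{An extremal example}

We also consider the iterated bootstrap of \citet{Beran}. For a sample $\X$ with Fr\'echet mean $\bar x$, let $U_0(\X,x)$ be the EL statistic at $x$. For $k\ge1$ let
\[
U_k(\X,x)=\pr^*\{U_{k-1}(\X^*,\bar x)<U_{k-1}(\X,x)\},
\]
where $\X^*$ is a resample of the same size. The $k$-fold region is $\{x:U_k(\X,x)<1-\alpha\}$. For $k=1$ it equals $\mathcal C^b_{1-\alpha}$.

\begin{theorem}[The bound is attained]\label{thm:example}
Fix $p\ge1$ and a sequence $N_n$ satisfying \eqref{eq:N}. There are a locally compact Hadamard space, a compactly supported distribution $\mu$ on it satisfying (H1) and (H2), and sample sizes $n_j\to\infty$, such that the following hold for every $\alpha\in(0,1/2)$.
\begin{enumerate}
\item[(i)] The tangent cone at $x_0$ is $\R^p$, and $W_n$ converges in distribution to $\chi^2_p$.
\item[(ii)] $P_{n_j}(\mu)\to\kappa_p(\rho)$.
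\item[(iii)] If $N_n=n$, then for each $k\ge1$ the coverage of the $k$-fold region converges along $(n_j)$ to
\[
\pr\{2|Z_1|+2^{1-k}(|Z|-|Z_1|)\le z\}\ \le\ 2\Phi(z/2)-1 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
We have $\kappa_p(\rho)\le G_p(z^2)\le1-2\alpha$. Hence no rule \eqref{eq:N} for the resample size makes the calibration asymptotically valid on all Hadamard spaces, even for fixed distributions in dimension one.
\end{remark}

\begin{remark}
The space is $\R^p$ with pairs of short segments attached at points that accumulate at the mean. Only one pair is responsible for the loss at sample size $n_j$. We do not determine the best constant for a fixed distribution on a fixed finite complex, or the best rate in Theorem \ref{thm:tree}.
\end{remark}

\section{Numerical illustrations}

Table \ref{tab} evaluates the formulae above at nominal level $95\%$. No simulation is involved.

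\begin{table}[h]
\centering
\begin{tabular}{l|ccc}
Setting&$p=1$&$p=2$&$p=3$\\ \hline
Open book, fixed half-sticky distribution&0.975&0.935&0.942\\
Open book, distribution varying with $n$&0.770&0.902&0.919\\
Hadamard space, fixed distribution, $N=n$&0.59&0.42&0.28\\
Hadamard space, fixed distribution, $N=o(n)$&0.90&0.74&0.56
\end{tabular}
\caption{Sharp lower bounds on limiting coverage for $\alpha=0.05$, under the assumptions of Theorems \ref{thm:half}, \ref{thm:size} and \ref{thm:floor}.}
\label{tab}
\end{table}

\begin{appendices}
\section{Definitions and properties}
\subsection{Hadamard spaces}\label{app:had}

We use the following facts from \citet[Chapters II.3 and II.8]{BH} and \citet{Sturm}. We write $\nu g$ for $\int g\,d\nu$.

If $\gamma_t$ is the unit-speed geodesic from $x$ to $x'$, the first variation formula gives
\[
g_{xx'}(y)=\lim_{t\downarrow0}\frac{d(x,y)^2-d(\gamma_t,y)^2}{2t}.
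\]
The function $t\mapsto d(\gamma_t,y)^2$ is convex. Hence $x$ is the Fr\'echet mean of a boundedly supported $\nu$ if and only if $\nu g_{xx'}\le0$ for all $x'\neq x$. Convexity also gives
\begin{equation}\label{eq:mono}
g_{xx'}+g_{x'x}\ge0 .
\end{equation}
Reshetnyak's quadruple inequality,
\[
d(x,y)^2-d(x',y)^2-d(x,y')^2+d(x',y')^2\le2\,d(x,x')\,d(y,y'),
\]
shows that each $g_{xx'}$ is 1-Lipschitz. The Fr\'echet mean is 1-Lipschitz for the Wasserstein distance of order one, so $\bar x_n\to x_0$ almost surely.

The tangent cone $\mathcal T$ at $x_0$ is the Euclidean cone over the completed space of directions, and it is a CAT(0) space. For $v\in\mathcal T$ put $g_v(y)=|v|\,d(x_0,y)\cos\angle_{x_0}(v,y)$. As a function of $v$, $-g_v(y)$ is $d(x_0,y)$ times the Busemann function of a ray from the apex. So $v\mapsto g_v(y)$ is positively homogeneous, concave along geodesics, and Lipschitz with constant $d(x_0,y)$.

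Finally, on a separable metric space, empirical measures converge almost surely, uniformly over any class of functions that is uniformly bounded and uniformly Lipschitz on the support \citep[Sections 11.3 and 11.4]{Dudley}. We call this the uniform law of large numbers.

\subsection{A packing inequality on the sphere}

Let $\sigma$ be the uniform distribution on the unit sphere of $\R^q$, $q\ge2$, and let $\Lambda(s)$ be the measure of a cap of angular radius $s$. The L\'evy--Schmidt isoperimetric inequality \citep[see][]{FLM} states that, for $0<s<s+\beta\le\pi$, the $\beta$-neighbourhood of a Borel set of measure $\Lambda(s)$ has measure at least $\Lambda(s+\beta)$.

\begin{lemma}\label{lem:pack}
Let $0<\beta<\pi/2$. Suppose that Borel sets $A_j$ are at angular distance at least $2\beta$ from one another, and that each lies in a cap of radius $\pi/2-\beta$. Then
\[
\sigma\Bigl(\bigcup_jA_j\Bigr)\le\sigma\{\theta:|\theta_1|>\sin\beta\}.
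\]
\end{lemma}

\begin{proof}
Only finitely many of the sets are nonempty, and we discard those of measure zero. Write $\sigma(A_j)=\Lambda(s_j)$, so that $s_j\le\pi/2-\beta$. The open $\beta$-neighbourhoods are disjoint, and therefore $\sum_j\Lambda(s_j+\beta)\le1$.

The function $\Lambda(s)\propto\int_0^s\sin^{q-2}t\,dt$ is log-concave, being the integral of a log-concave function. Hence $\Lambda(s)/\Lambda(s+\beta)$ is nondecreasing, and
\[
\sum_j\Lambda(s_j)\le\frac{\Lambda(\pi/2-\beta)}{\Lambda(\pi/2)}\sum_j\Lambda(s_j+\beta)\le2\Lambda(\pi/2-\beta).\qedhere
\]
\end{proof}

\section{Proofs}
\subsection{Proof of Lemma \ref{lem:euclid}}

\begin{proof}
Let $\ell_n(u)$ be the least cost in (i). By Lagrange duality \citep{Owen},
\[
\ell_n(u)=2\max_\lambda\sum_i\log\{1+n^{-1/2}\lambda^\top(Y_i-m_n-n^{-1/2}u)\}
\]
whenever the maximum is attained, and the optimal $np_i$ are the reciprocals of the terms in braces. The sum is concave in $\lambda$. By Taylor's theorem it equals $\lambda^\top(\xi_n-u)-\frac12\lambda^\top\Sigma\lambda+o_p(1)$, uniformly for bounded $\lambda$ and $u$. So, with probability tending to one, a maximiser exists, and it is $O_p(1)$. This gives (i).

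The function $\ell_n$ is convex and vanishes at $\xi_n$. By (i), for each fixed $K$, its infimum over $|u-\xi_n|_\Sigma\ge K$ is at least $K^2-o_p(1)$. Since $\ell_n(0)=O_p(1)$, the minimisation over $C_n$ can be confined to a bounded set with probability arbitrarily close to one. Then (ii) follows from (i).
\end{proof}

\subsection{Proofs of Theorems \ref{thm:half} and \ref{thm:size}}

We begin with a lemma that will also serve for treespace. Let $M$ be the product of $s$ spiders with $\R^{d-s}$; the open book is the case $s=1$, $d=p$. Let $Y_i\in\R^d$ be obtained from $x_i$ by applying $F_1$ in each spider. For $t\in\R^d$ put
\[
C(t)=\{u\in\R^d:\ u_j\le-t_j\text{ if }j\le s\text{ and }t_j\le0;\quad u_j=0\text{ for all other }j\}.
\]

\begin{lemma}\label{lem:fold}
Suppose that the $Y_i$ satisfy the assumptions of Lemma \ref{lem:euclid}, and that in each spider $\theta_k\le-\delta$ for all $k\ge2$. Put $\xi_n^*=\sqrt n(\bar Y^*-\bar Y)$. Then
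\[
W_n=d_\Sigma^2\bigl(\xi_n,C(\sqrt n\,m_n)\bigr)+o_p(1),\qquad
W^*=d_\Sigma^2\bigl(\xi^*_n,C(\sqrt n\,\bar Y)\bigr)+o_p(1).
\]
\end{lemma}

\begin{proof}
By Pinsker's inequality, weights of cost at most $K$ satisfy $\sum|p_i-1/n|\le\sqrt{K/n}$. With probability tending to one, all such weights keep the folded means of the legs $k\ge2$ negative. The weighted Fr\'echet mean is then obtained from $\sum p_iY_i$ by replacing the first $s$ coordinates by their positive parts \citep{Hotz}. It equals $x_0$ exactly when $\sqrt n(\sum p_iY_i-m_n)\in C(\sqrt n\,m_n)$.

Lemma \ref{lem:euclid}(ii) evaluates the least cost under this last constraint and shows that it is $O_p(1)$. As $K$ is arbitrary, the first statement follows. The same argument applies conditionally to the resample, since the empirical covariance and folded means are consistent.
\end{proof}

Now take any sequence of distributions in $\mathcal P_\delta$. Since there are at least three pages, $\theta_1+\theta_k\le-2\delta$, and so $\theta_k\le-\delta$, for $k\ge2$. Let $\tau^2$ be the residual variance in the linear regression of the normal coordinate of $Y_1$ on its other coordinates, and put $h_n=\sqrt n\,\theta_1/\tau$. Pass to a subsequence on which the covariance converges, $h_n\to h\in[-\infty,\infty]$, and either $h_n>0$ for all $n$ or $h_n\le0$ for all $n$.

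The standardised residual and spine components of $\xi_n$ converge to $(\zeta,V)$. After a rotation of $V$, the normal coordinate of $\sqrt n\,\bar Y/\tau$ converges to $T=h+\zeta+bV_1$, the last term being absent when $p=1$. The laws in \eqref{eq:c} have continuous quantile functions. So Lemma \ref{lem:fold} and the bootstrap central limit theorem give
\begin{equation}\label{eq:limit}
(W_n,\hat c)\to(W,c(T))\text{ in distribution},\qquad
W=\begin{cases}|V|^2+\zeta^2,&h_n>0,\\|V|^2+(\zeta+h)_+^2,&h_n\le0.\end{cases}
\end{equation}

If $p\ge2$, then $W$ is strictly convex along each line in the direction $(d\zeta,dV_1)=(-b,1)$, and $T$ is constant on such lines. Thus $\pr\{W=c(T)\}=0$, and
\begin{equation}\label{eq:cov}
P_n\to\pr\{W\le c(T)\}.
\end{equation}
If $p=1$, then $c(t)=(z+t)_+^2$ for $t\le0$. When $h_n>0$, ties again have probability zero and \eqref{eq:cov} holds. When $h_n\le0$, the event $\bar Y\le0$ implies $\bar x_n=x_0$, and hence coverage, outside an event of vanishing probability. In that case
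\begin{equation}\label{eq:spider}
P_n\to\pr(T\le\sqrt{c_1})=\Phi(\sqrt{c_1}-h)\ge1-\alpha/2 .
\end{equation}

To realise a given $b$, let $Y$ be uniform on a suitable ellipsoid centred at $(\theta,0)$. Place the observation on page 1 if the normal coordinate of $Y$ is positive, and otherwise reflect it onto one of the other pages chosen uniformly. For small $\theta\ge0$ these laws lie in a single class $\mathcal P_\delta$. The choice $\theta=0$ is half-sticky. The choice $\theta=1/n$ is non-sticky, with $h_n>0$ and $h=0$.

\begin{proof}[Proof of Theorem \ref{thm:half}]
The limits in (i) and (ii) are \eqref{eq:spider} and \eqref{eq:cov} with $h_n=0$. If $b=0$, the conditional coverage is $1-\alpha$ given $\zeta>0$. It is larger given $\zeta<0$, because $c(\zeta)>c_{p-1}$. This proves (ii).

For (iii) put $I=(c_{p-1},c_p]$. The sign of $V_1$ is independent of $W=|V|^2+\zeta_+^2$, so
\[
\lim_{b\to\infty}\pi(b)=\pr(W\le c_{p-1})+\tfrac12\pr(W\in I).
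\]
This is the stated value, since $W$ has distribution function $(G_{p-1}+G_p)/2$. For finite $b$,
\[
\pi(b)\ge\pr(W\le c_{p-1})+\pr(W\in I,\ T>0).
\]
On $\{|\zeta|<b|V_1|\}$, changing the sign of $V_1$ preserves $W$ and changes the sign of $T$. With $Q=|V|^2+\zeta^2$ and $E=\{\zeta>b|V_1|\}$, it follows that
\begin{equation}\label{eq:diff}
\pr(W\in I,T>0)-\pr(W\in I,T<0)=\pr(Q\in I,E)-\pr(|V|^2\in I,E).
\end{equation}
Both $E$ and $S=|V|^2/Q$ depend only on the direction of $(\zeta,V)$, which is independent of $Q\sim\chi^2_p$. The function $xG_p'(x)$ is strictly decreasing on $[p,\infty)$, and $I\subset[p,\infty)$. Hence, for $0<s<1$,
\[
\pr(sQ\in I)=\int_I\frac xs\,G_p'\Bigl(\frac xs\Bigr)\frac{dx}x<\pr(Q\in I).
\]
So \eqref{eq:diff} is positive, and $\pi(b)$ exceeds its limit. The same inequality, averaged over $S$, gives $G_{p-1}(c_p)-G_{p-1}(c_{p-1})<G_p(c_p)-G_p(c_{p-1})$. This says that the limit is less than $1-\alpha$.
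\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}]
It suffices to bound the subsequential limits found above, and to show that the bounds are approached. Let $p=1$. If $h_n>0$, monotonicity of $c$ shows that the limit is at least
\[
\pr\{\zeta^2\le c(\zeta)\}=\pr(-z/2\le\zeta\le\sqrt{c_1})=\Phi(z/2)-\alpha/2,
\]
with equality when $h=0$. If $h_n\le0$, the limit \eqref{eq:spider} is larger.

Let $p\ge2$. If $h_n\le0$, the limit is at least $\pr(|V|^2+\zeta_+^2\le c_{p-1})$, which is the stated value. If $h_n>0$, then $c(T)=c_p$ when $\zeta+bV_1>0$, and $c(T)\ge c_{p-1}$ otherwise. The sign of $\zeta+bV_1$ is independent of $W\sim\chi^2_p$, so the same lower bound holds. It is approached by the non-sticky sequences above, with $h=0$ and $b\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tree}}

\begin{proof}
Divide the leaves into $2r$ triples. Make each triple a clade, join these clades by a fixed binary tree, and give all the resulting interior edges length one. Each triple can be resolved, by one further edge of any length, in three mutually incompatible ways. The trees so obtained form a product of $2r$ copies of the 3-spider. This subset of treespace is closed and convex, because a geodesic uses only edges of its endpoints and changes the lengths of their common edges linearly \citep{BHV,MOwen}. Weighted Fr\'echet means, and hence $W_n$ and $W^*$, may therefore be computed in the product.

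Let $Y\in\{-1,1\}^{2r}$ consist of $r$ independent pairs, each with zero means and correlation $-\cos\omega$, where $\omega>0$ is small. If the $j$th coordinate is $1$, resolve triple $j$ in the first way. Otherwise choose one of the other two ways by a fair coin. Give the new edges length one.

Lemma \ref{lem:fold} applies, with $m_n=0$ and $\delta=1/2$. Unconditionally, $W_n$ and $W^*$ converge in distribution to sums of $r$ independent copies of
\[
A=d_\Sigma^2(\xi,C(0))\qquad\text{and}\qquad A^*=d_\Sigma^2(\xi^*,C(\xi))
\]
respectively. Here $\Sigma$ is the covariance of one pair, and $\xi,\xi^*$ are independent $N(0,\Sigma)$. Each of $A$ and $A^*$ is bounded by a $\chi^2_2$ variable.

In the metric $d_\Sigma$, the quadrant $C(0)$ is a wedge of angle $\omega$. So $A$ is a mixture of $0$, $\chi^2_1$ and $\chi^2_2$ with weights $\omega/(2\pi)$, $1/2$ and $1/2-\omega/(2\pi)$. Thus $EA=3/2-\omega/\pi$.

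As $\omega\to0$, with probability tending to one the coordinates of $\xi$ have opposite signs, say $\xi_1>0>\xi_2$. The point of $\{u_1=0\}$ nearest to $\xi^*$ has second coordinate $\xi_2^*+\xi_1^*\cos\omega$, whose variance is $\sin^2\omega$. With probability tending to one this is less than $-\xi_2$, and then $A^*=(\xi_1^*)^2$. Hence $EA^*\to1$.

Fix $\omega$ such that $EA^*<5/4<EA$. If $\hat c>5r/4$, then $\pr^*(W^*>5r/4)>\alpha$. Markov's inequality gives
\[
P_n(\mu)\le\pr(W_n\le5r/4)+\alpha^{-1}\pr(W^*\ge5r/4).
\]
Let $n\to\infty$ and apply Chernoff's bound to the two limiting sums.
\end{proof}

\subsection{Proof of Theorem \ref{thm:floor}}

\begin{proof}
Let $B$ be the closed ball of radius $\delta$ about $x_0$. The functions $g_{xx'}$ with $x\in B$ are 1-Lipschitz, and are uniformly bounded on the support of $\mu$. By (H1), the unit sphere of $\mathcal T$ is compact. By (H2), $\|g_v\|\ge\delta|v|$ on $\mathcal T$.

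\medskip\noindent\emph{Step 1: reduction to at most $p$ coordinates.}
We have $\mu g_v\le0$ on $\mathcal T$. Let $\mathcal E=\{v:\mu g_v=0\}$, the analogue of the escape cone of \citet{MMT}. If $v_t$, $0\le t\le1$, is the geodesic between $u,v\in\mathcal E$, then $g_{v_t}\ge(1-t)g_u+tg_v$. Since $\mu g_{v_t}\le0$, equality holds $\mu$-almost everywhere. So $\{g_v:v\in\mathcal E\}$ is a convex cone in $L^2(\mu)$.

This cone is a Lipschitz image of a subset of $\mathcal T$, so by (H1) its Hausdorff dimension is at most $p$. Being a convex cone, it spans a linear space of dimension $q\le p$. If $q=0$, then $\sup_{|v|=1}\mu g_v<0$. In that case $\bar x_n=x_0$ with probability tending to one, and $P_n(\mu)\to1$.

Assume from now on that $q\ge1$. Let $\psi=(\psi_1,\ldots,\psi_q)^\top$ be an orthonormal basis of the span. Its components have mean zero, and are bounded and Lipschitz on the support. For $w\in\R^q$ define
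\[
Z_n=\sqrt n\,\mu_n\psi,\qquad S_w(g)=\sqrt n\,\mu_ng+(w-Z_n)^\top\mu(\psi g).
\]
Bessel's inequality gives $|\mu(\psi g)|\le\|g\|$. We claim that
\begin{equation}\label{eq:S0}
\sup_{|v|=1}S_0(g_v)\le o_p(1).
\end{equation}

To see this, put $r_v=g_v-\mu(\psi g_v)^\top\psi$, so that $S_0(g_v)=\sqrt n\,\mu g_v+\sqrt n(\mu_n-\mu)r_v$. The functions $r_v$, $|v|=1$, are uniformly Lipschitz in $v$, and the index set has polynomial covering numbers. Their empirical process is therefore uniformly $O_p(1)$ and asymptotically equicontinuous \citep[Theorems 2.5.6 and 2.7.11]{VW}. It vanishes for $v\in\mathcal E$. Outside any neighbourhood of $\mathcal E$ in the unit sphere, $\sqrt n\,\mu g_v\to-\infty$ uniformly. This proves \eqref{eq:S0}.

\medskip\noindent\emph{Step 2: an upper bound for the statistic.}
Let $L(v)=\sum_i\log\{1+n^{-1/2}g_v(x_i)\}$. By Taylor's theorem and \eqref{eq:S0}, uniformly for $|v|\le K$,
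\[
L(v)=\sqrt n\,\mu_ng_v-\tfrac12\|g_v\|^2+o_p(1)\le|Z_n|\,\|g_v\|-\tfrac12\|g_v\|^2+o_p(1).
\]
For large $K$, with probability close to one, $L<0=L(0)$ on $|v|=K$. The maximum of $L$ over the compact ball $|v|\le K$ is then attained at some $\hat v$ with $|\hat v|<K$.

Put $p_i=n^{-1}\{1+n^{-1/2}g_{\hat v}(x_i)\}^{-1}$. Stationarity along the ray through $\hat v$ gives $\sum p_ig_{\hat v}(x_i)=0$, and hence $\sum p_i=1$. Moving from $\hat v$ along the geodesic towards any $u\in\mathcal T$, and using concavity of $v\mapsto g_v(x_i)$, gives $\sum p_i\{g_u(x_i)-g_{\hat v}(x_i)\}\le0$. Thus $x_0$ is the Fr\'echet mean for these weights. Their cost is $2L(\hat v)$, so
\begin{equation}\label{eq:Wup}
W_n\le|Z_n|^2+o_p(1).
\end{equation}

\medskip\noindent\emph{Step 3: the depth of the other cells.}
For $x\in B$ define
\[
D_x(w)=\inf_{x'\ne x}\frac{-S_w(g_{xx'})}{\|g_{xx'}\|},\qquad
\Delta_n(w)=\sup_{x\in B\setminus\{x_0\}}D_x(w)_+ .
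\]
Both functions are 1-Lipschitz in $w$. By (H2), $\Delta_n(w)$ is also a Lipschitz, and hence measurable, function of the sample.

Fix $K,\varepsilon>0$. For distinct $x,x'\in B$, the function $f=g_{xx'}+g_{x'x}$ is nonnegative by \eqref{eq:mono}. Put $K_n=(K+|Z_n|)\sup|\psi|=O_p(1)$, the supremum being over the support. For $|w|\le K$,
\begin{equation}\label{eq:pos}
S_w(f)\ge\sqrt n\,\mu_nf-K_n\mu f\ge(\sqrt n-K_n)\mu_nf-K_n|\mu_nf-\mu f|\ge-o_p(1).
\end{equation}
The last bound is uniform in $x$ and $x'$, by the uniform law of large numbers.

It follows that, with probability tending to one, the following hold for all $|w|\le K$.
\begin{enumerate}
\item[(a)] $\min\{D_x(w),D_{x'}(w)\}\le\varepsilon$ for all distinct $x,x'\in B$.
\item[(b)] $D_x(w)\le e_x^\top w+\varepsilon$ for all $x\in B\setminus\{x_0\}$, where $e_x=-\mu(\psi g_{xx_0})/\|g_{xx_0}\|$ has norm at most one.
\end{enumerate}
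Indeed, if (a) failed, then $S_w(f)<-2\delta\varepsilon$, contrary to \eqref{eq:pos}. For (b), combining \eqref{eq:pos} with \eqref{eq:S0} gives $S_0(g_{xx_0})\ge-S_0(g_{x_0x})-o_p(1)\ge-o_p(1)$ uniformly in $x$. Now take $x'=x_0$ in the definition of $D_x$.

Assume (a) and (b). For $0<r\le K$, $t>0$ and $x\in B\setminus\{x_0\}$, consider the open subsets
\[
A_x=\{\theta:D_x(r\theta)>t+\varepsilon\}
\]
of the unit sphere in $\R^q$. If $t\ge r$, they are empty by (b). If $t<r$, put $\beta=\arcsin(t/r)$. By (b), each $A_x$ lies in a cap of radius $\pi/2-\beta$. If $\theta\in A_x$ and $\theta'\in A_{x'}$ with $x\ne x'$, then $r|\theta-\theta'|>2t$. Otherwise the Lipschitz property would contradict (a) at the midpoint of $r\theta$ and $r\theta'$. The sets are therefore at angular distance at least $2\beta$ from one another. Lemma \ref{lem:pack} gives
\begin{equation}\label{eq:dom}
\sigma\{\theta:\Delta_n(r\theta)>t+\varepsilon\}\le\sigma\{\theta:r|\theta_1|>t\},\qquad 0<r\le K,\ t>0 .
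\end{equation}
For $q=1$ the lemma is not needed, since the right side is one when $t<r$.

\medskip\noindent\emph{Step 4: asymptotic independence.}
We show that the function $\Delta_n$ is asymptotically independent of $Z_n$. The device is the one used to prove Basu's theorem and the convolution theorem \citep[see][Chapter 8]{vdV}. By (b), $\Delta_n(0)=o_p(1)$. So the pairs $(Z_n,\Delta_n)$ are tight in $\R^q\times C(\R^q)$, with locally uniform convergence in the second factor. Let $(Z,\Delta)$ be a subsequential limit; here $Z\sim N(0,I_q)$.

Fix $h\ne0$, and let $x_1',\ldots,x_n'$ be i.i.d.\ from $(1+n^{-1/2}h^\top\psi)\mu$. Couple each $x_i'$ maximally with $x_i$, independently over $i$. Put $a=\mu(h^\top\psi)_+=\mu(h^\top\psi)_-$. The two points differ with probability $a/\sqrt n$. Given that they differ, $x_i$ has law $a^{-1}(h^\top\psi)_-\mu$ and $x_i'$ has law $a^{-1}(h^\top\psi)_+\mu$.

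The number of differing pairs is $a\sqrt n\{1+o_p(1)\}$. The uniform law of large numbers, applied to these pairs, gives
\[
\sqrt n(\mu_n'-\mu_n)g=h^\top\mu(\psi g)+o_p(1),
\]
uniformly over uniformly bounded and Lipschitz $g$. Compute $Z_n'$, $S_w'$ and $\Delta_n'$ from the primed sample, keeping $\mu$, $x_0$ and $\psi$ fixed. Then $Z_n'=Z_n+h+o_p(1)$, so $S_w'(g)-S_w(g)=o_p(1)$ uniformly. By (H2), $\sup_w|\Delta_n'(w)-\Delta_n(w)|=o_p(1)$.

The likelihood ratio of the two sample laws is $\exp\{h^\top Z_n-|h|^2/2+o_p(1)\}$, and its second moment is at most $e^{|h|^2}$. So, for every bounded continuous $H$ and every $h$,
\[
E\bigl[H(\Delta)e^{h^\top Z-|h|^2/2}\bigr]=E\,H(\Delta).
\]
By uniqueness of Laplace transforms, $\Delta$ and $Z$ are independent.

Let $\tilde Z\sim N(0,I_q)$ be independent of the sample. Then $(\tilde Z,\Delta_n)$ also converges to $(Z,\Delta)$. Apply \eqref{eq:dom} conditionally on the sample and on $|\tilde Z|$. Let $n\to\infty$, and then $\varepsilon\to0$ and $K\to\infty$. We find that
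\begin{equation}\label{eq:stoch}
|Z|+\rho\Delta(Z)\text{ is stochastically no larger than }|Z|+\rho|Z_1| .
\end{equation}

\medskip\noindent\emph{Step 5: a lower bound for the cutoff.}
If $\bar x_n=x_0$, the region covers $x_0$. Since $\bar x_n\in B$ with probability tending to one, we may suppose that $\bar x_n\in B\setminus\{x_0\}$. Now $S_{Z_n}(g)=\sqrt n\,\mu_ng$. So, given the sample, there is a function $g=g_{\bar x_nx'}$ with
\[
0\le-\sqrt n\,\mu_ng/\|g\|\le\Delta_n(Z_n)+1/n=O_p(1).
\]
By the uniform law of large numbers, the variance of $g$ under $\mu_n$ is $\|g\|^2+o_p(1)$. Let $\mu^*$ be the empirical measure of the resample. By (H2) and the Berry--Esseen theorem, $\zeta^*=\sqrt N(\mu^*-\mu_n)g/\|g\|$ is conditionally asymptotically standard normal.

Any weights on the resample with Fr\'echet mean $\bar x_n$ satisfy $\sum p_ig(x_i^*)\le0$. For small $\lambda\ge0$, Jensen's inequality then gives $\sum_i\log[Np_i\{1+\lambda g(x_i^*)\}]\le0$. Taking $\lambda=(\mu^*g)_+/\|g\|^2$ yields
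\[
W^*\ge2\sum_i\log\{1+\lambda g(x_i^*)\}=\frac{N(\mu^*g)_+^2}{\|g\|^2}+o_p(1)\ge\{\zeta^*-\rho\Delta_n(Z_n)\}_+^2-o_p(1).
\]
Therefore $\sqrt{\hat c}\ge z-\rho\Delta_n(Z_n)-o_p(1)$ when $\bar x_n\ne x_0$. With \eqref{eq:Wup} and \eqref{eq:stoch}, this gives, along the subsequence,
\[
\liminf P_n(\mu)\ge\pr\{|Z|+\rho\Delta(Z)<z\}\ge\kappa_q(\rho)\ge\kappa_p(\rho).
\]
Every subsequence has a further subsequence of this kind, so the theorem follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:example}}

\begin{proof}
\emph{Construction.} Choose $n_1<n_2<\cdots$ so that $\varepsilon_j=\min(n_j,N_{n_j})^{-1/8}$ satisfies $\varepsilon_1\le1/8$ and $\varepsilon_{j+1}\le\varepsilon_j/n_j^2$. Let $e_1$ be the first coordinate vector of $\R^p$, and put $a_j=e_1/n_j$. Form $M$ by attaching to $\R^p$, at each of the points $a_j$ and $-a_j$, one end of a segment of length $\varepsilon_j$. We call the free end of a segment its tip.

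Gluing at a point preserves the CAT(0) property, and any triangle lies in $\R^p$ together with at most three segments. Closed bounded sets are compact, because the segments shrink to the origin. So $M$ is a locally compact Hadamard space.

Let $\mu$ put mass $\varepsilon_j$ on each of the two tips of index $j$. Spread the remaining mass, which is at least $1/2$, uniformly over the unit ball of $\R^p$. By symmetry $x_0=0$. The space of directions at $0$ is the unit sphere of $\R^p$, so (H1) holds. For $y$ in the unit ball, $g_{xx'}(y)=v^\top(y-x)$ if the direction of $x'$ at $x$ is a unit vector $v\in\R^p$, and $|g_{xx'}(y)|=d(x,y)$ if it runs along a segment. This gives (H2).

Define $Y(y)=y$ on the ball, and $Y=\pm(a_j+\varepsilon_je_1)$ at the tip above $\pm a_j$. Then $g_v=v^\top Y$ at the origin, so $W_n$ is the Euclidean EL statistic for $EY=0$. The covariance $\Sigma$ of $Y$ is diagonal and nonsingular. With $Z_n=\sqrt n\,\Sigma^{-1/2}\bar Y$, Lemma \ref{lem:euclid} gives $W_n=|Z_n|^2+o_p(1)$. This proves (i).

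\medskip\noindent\emph{Part (ii).} Let $n=n_j$, $a=a_j$ and $\varepsilon=\varepsilon_j$. With probability tending to one the sample contains no tip of index greater than $j$, and we work on this event. For given weights, let $m=\sum p_iY_i$, and let $s$ be the total weight of the tip above $a$.

At $a$, the component of an observation in a unit direction $v\in\R^p$ is $-\varepsilon$ for that tip, and $v^\top(Y-a)$ for every other observation. The weighted components are nonpositive for all such $v$ exactly when $|m-a-s\varepsilon e_1|\le s\varepsilon$, that is, when
\begin{equation}\label{eq:ball}
|m-a|^2\le2s\varepsilon\,(m_1-1/n).
\end{equation}
The one remaining direction at $a$ runs along the segment. Its constraint is that $s\varepsilon$ is at most the sum of $p_id(a,x_i)$ over the other observations. With probability tending to one, this holds for all weights of bounded cost, both in the sample and in a resample. For such weights, $a$ is the Fr\'echet mean if and only if \eqref{eq:ball} holds. The criterion at $-a$ is symmetric.

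For uniform weights on the sample, $s/\varepsilon\to1$ in probability and $|m-a|^2=O_p(1/n)$. Also $\varepsilon^2\sqrt n\to\infty$. So, with probability tending to one,
\begin{equation}\label{eq:sign}
\bar x_n=\operatorname{sign}(Z_{n,1})\,a .
\end{equation}

By symmetry suppose that $Z_{n,1}>0$. Put $u=\sqrt N\,\Sigma^{-1/2}\bar Y^*$. Given the sample, $u-\rho Z_n$ is asymptotically $N(0,I_p)$. Condition \eqref{eq:ball} forces $m_1>0$, so Lemma \ref{lem:euclid}(ii) gives $W^*\ge(-u_1)_+^2-o_p(1)$.

For the reverse bound fix $\eta>0$, and let $u'$ be $u$ with its first coordinate replaced by $\max(u_1,\eta)$. By Lemma \ref{lem:euclid}(i), there are weights on the resample with $m=N^{-1/2}\Sigma^{1/2}u'$, with cost $(\eta-u_1)_+^2+o_p(1)$, and with $\max_i|Np_i-1|=o_p(1)$. Since $\varepsilon\min(n,N)\to\infty$, they have $s/\varepsilon\to1$ in probability. The left side of \eqref{eq:ball} is $O_p(1/N)$. The right side is at least a positive multiple of $\varepsilon^2/\sqrt N$, and $\varepsilon^2\sqrt N\to\infty$. So these weights are feasible with probability tending to one. Letting $\eta\to0$ gives
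\begin{equation}\label{eq:Wstar}
W^*=(-u_1)_+^2+o_p(1).
\end{equation}
Hence $\hat c=(z-\rho|Z_{n,1}|)_+^2+o_p(1)$. Together with $W_n=|Z_n|^2+o_p(1)$, this proves (ii).

\medskip\noindent\emph{Part (iii).} Let $\X_0$ be the sample, and let $\X_{i+1}$ be a resample of $\X_i$. Let $\bar x^{(i)}$ be the Fr\'echet mean of $\X_i$, and let $t_i$ be the first coordinate of $\sqrt n\,\Sigma^{-1/2}\bar Y$ computed from $\X_i$. For each fixed $i$, the arguments for \eqref{eq:sign} and \eqref{eq:Wstar} apply to $\X_i$. So $\bar x^{(i)}=\operatorname{sign}(t_i)a$ with probability tending to one. With $E_i=\{t_it_{i-1}<0\}$, we also have
\[
U_0(\X_i,\bar x^{(i-1)})=t_i^2\,1_{E_i}+o_p(1),\qquad i\ge1 .
\]
Given $\X_i$, the increment $t_{i+1}-t_i$ is asymptotically standard normal. Thus, uniformly in $y>0$,
\begin{equation}\label{eq:step}
\pr\bigl(|t_{i+1}|1_{E_{i+1}}<y\mid\X_i\bigr)=\Phi(y+|t_i|)+o_p(1).
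\end{equation}

We claim that, for all $k\ge1$ and $i\ge1$,
\[
U_k(\X_i,\bar x^{(i-1)})=\Phi(2|t_i|)\,1_{E_i}+o_p(1).
\]
Off $E_i$, the two means coincide outside an event of vanishing probability, and then every $U_k$ is exactly zero. On $E_i$, use the formula for $U_0$ when $k=1$ and the induction hypothesis when $k>1$. In either case, the comparison that defines $U_k$ is asymptotically the event $|t_{i+1}|1_{E_{i+1}}<|t_i|$. So \eqref{eq:step} proves the claim.

Finally, \eqref{eq:step} with $i=0$ and a second induction give $U_k(\X_0,x_0)=\Phi(y_k)+o_p(1)$, where
\[
y_1=|Z_n|+|t_0|,\qquad y_k=\tfrac12y_{k-1}+|t_0|.
\]
The solution is $y_k=2|t_0|+2^{1-k}(|Z_n|-|t_0|)$, with $t_0=Z_{n,1}$. The limit law of $y_k$ is continuous, and (iii) follows.
\end{proof}
\end{appendices}

\begin{thebibliography}{99}\small

\bibitem[Andrews(2000)]{Andrews}
D.~W.~K. Andrews. Inconsistency of the bootstrap when a parameter is on the boundary of the parameter space. \emph{Econometrica}, 68:399--405, 2000.

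\bibitem[Andrews and Guggenberger(2010)]{AG}
D.~W.~K. Andrews and P.~Guggenberger. Asymptotic size and a problem with subsampling and with the $m$ out of $n$ bootstrap. \emph{Econometric Theory}, 26:426--468, 2010.

\bibitem[Beran(1987)]{Beran}
R.~Beran. Prepivoting to reduce level error of confidence sets. \emph{Biometrika}, 74:457--468, 1987.

\bibitem[Bharath et~al.(2024)]{BLYW}
K.~Bharath, H.~Le, X.~Yan and A.~T.~A. Wood. Empirical likelihood for Fr\'echet means on open books. arXiv:2412.18818, 2024.

\bibitem[Billera et~al.(2001)]{BHV}
L.~J. Billera, S.~P. Holmes and K.~Vogtmann. Geometry of the space of phylogenetic trees. \emph{Advances in Applied Mathematics}, 27:733--767, 2001.

\bibitem[Bridson and Haefliger(1999)]{BH}
M.~R. Bridson and A.~Haefliger. \emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.

\bibitem[Canay(2010)]{Canay}
I.~A. Canay. EL inference for partially identified models: large deviations optimality and bootstrap validity. \emph{Journal of Econometrics}, 156:408--425, 2010.

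\bibitem[Drton and Williams(2011)]{DW}
M.~Drton and B.~Williams. Quantifying the failure of bootstrap likelihood ratio tests. \emph{Biometrika}, 98:919--934, 2011.

\bibitem[Dudley(2002)]{Dudley}
R.~M. Dudley. \emph{Real Analysis and Probability}. Cambridge University Press, 2002.

\bibitem[D\"umbgen(1993)]{Dumbgen}
L.~D\"umbgen. On nondifferentiable functions and the bootstrap. \emph{Probability Theory and Related Fields}, 95:125--140, 1993.

\bibitem[Figiel et~al.(1977)]{FLM}
T.~Figiel, J.~Lindenstrauss and V.~D. Milman. The dimension of almost spherical sections of convex bodies. \emph{Acta Mathematica}, 139:53--94, 1977.

\bibitem[Hotz et~al.(2013)]{Hotz}
T.~Hotz, S.~Huckemann, H.~Le, J.~S. Marron, J.~C. Mattingly, E.~Miller, J.~Nolen, M.~Owen, V.~Patrangenaru and S.~Skwerer. Sticky central limit theorems on open books. \emph{Annals of Applied Probability}, 23:2238--2258, 2013.

\bibitem[Mattingly et~al.(2023)]{MMT}
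J.~C. Mattingly, E.~Miller and D.~Tran. Central limit theorems for Fr\'echet means on stratified spaces. Preprint, 2023.

\bibitem[Miyazaki(2026)]{Miyazaki}
R.~Miyazaki. Inference for Fr\'echet mean sets. arXiv:2610.18646, 2026.

\bibitem[Namkoong(2026)]{Namkoong}
H.~Namkoong. Empirical likelihood for directionally differentiable functionals. arXiv:2603.27743, 2026.

\bibitem[Owen(2001)]{Owen}
A.~B. Owen. \emph{Empirical Likelihood}. Chapman and Hall/CRC, 2001.

\bibitem[Owen(2011)]{MOwen}
M.~Owen. Computing geodesic distances in tree space. \emph{SIAM Journal on Discrete Mathematics}, 25:1506--1529, 2011.

\bibitem[Sturm(2003)]{Sturm}
K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. \emph{Contemporary Mathematics}, 338:357--390, 2003.

\bibitem[van~der Vaart(1998)]{vdV}
A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[van~der Vaart and Wellner(1996)]{VW}
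A.~W. van~der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\end{thebibliography}
\end{document}
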